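\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand*{\NoGo}{\textsc{NoGo}\xspace}
\newcommand*{\GNoGo}{\textsc{Graph NoGo}\xspace}
\newcommand*{\PSPACE}{\textsf{PSPACE}\xspace}
\DeclareMathOperator{\wt}{wt}

\title{\GNoGo is \PSPACE-complete\\ before the first stone is played}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \noindent
  Burke, Davies, and Tennenhouse \cite{BDT} proved \NoGo to be \PSPACE-complete
  using positions that are already crowded with stones. We show that on graphs
  no stones are needed. Deciding the winner from an empty graph of maximum
  degree at most 50 is \PSPACE-complete under both normal and mis\`ere play.
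  Under normal play, the problem is also \PSPACE-complete on empty trees of
  diameter at most 10. It follows that, for all but finitely many connected
  graphs $H$, normal play is \PSPACE-complete on empty $H$-subgraph-free
  graphs. This includes all sufficiently large paths and subdivided claws $H$,
  cases that they left open even with stones allowed.
\end{abstract}

\section{Introduction}

\NoGo is the combinatorial game obtained from \textsc{Go} by forbidding
captures and passes. Its generalisation \GNoGo is played on a finite simple
graph. Starting with Black, the players alternately put a stone of their colour
on an empty vertex. Adjacent stones of the same colour belong to the same
\emph{group}, and an empty neighbour of a group is a \emph{liberty} of that
group. No move may leave any group without a liberty. The first player who is
unable to move loses under normal play and wins under mis\`ere play.

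Burke and Hearn \cite{BH} proved that \GNoGo is \PSPACE-complete on planar
graphs. Burke, Davies, and Tennenhouse \cite{BDT} recently proved the same for
the square grid, under both conventions, and for connected bipartite subcubic
graphs, under normal play. In all of these reductions, the wires and gadgets
are made out of stones. The grid positions of \cite{BDT} are reachable from the
empty board, but the players have to cooperate to reach them. These results
therefore do not tell us how hard it is to decide who wins from the start,
which is the question that computer solvers address on small boards
\cite{DM,DWM}.

There is only one empty $n\times n$ board for each $n$. By Mahaney's theorem on
sparse sets \cite{Mahaney}, deciding its winner cannot be \textsf{NP}-hard under
many-one reductions unless $\mathsf{P}=\mathsf{NP}$. The natural input is thus
an arbitrary empty graph, as in the theorem of Fenner et al.\ \cite{Fenner} on
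\textsc{Col}. We know of no earlier hardness result for \GNoGo in this setting.
Our first result gives one under both conventions.

\begin{theorem}
  \label{thm:degree}
  \GNoGo is \PSPACE-complete on empty connected graphs of maximum degree at
  most 50, under both normal play and mis\`ere play.
\end{theorem}

An empty graph treats the two colours alike, so we cannot build points where
only one player may move, or hand a player a stock of waiting moves. Instead,
we let the length of the game decide the winner. We turn a hypergraph into a
graph made of small cliques, in such a way that each monochromatic hyperedge
leaves one extra vertex empty at the end. On the hypergraph, a long sequence of
threats spells out a quantified formula, and any departure from this sequence
is met by a pairing strategy. That method comes from positional games: see
Rahman and Watson \cite{RW}, and Galliot \cite{Galliot} for hypergraphs of
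bounded degree. We use our own construction because the winner must control the
exact number of monochromatic hyperedges.

Burke, Davies, and Tennenhouse also showed that \GNoGo meets the two hardness
conditions, C2 and C3, of the forbidden-subgraph framework of Johnson et al.\
\cite{C123}. The remaining condition, C1, asks for tractability on graphs of
bounded treewidth. Unless $\mathsf{P}=\mathsf{PSPACE}$, this fails already for
empty boards of treewidth 1.

\begin{theorem}
  \label{thm:trees}
  \GNoGo is \PSPACE-complete under normal play on empty trees of diameter at
  most 10.
\end{theorem}

The closest earlier work concerns the scoring game \textsc{Incidence} of Bagan
et al.\ \cite{Incidence}, in which players claim vertices and score the edges
that they span. Hilaire, Montfort, and Oijid showed that its Maker--Breaker
version is \PSPACE-complete on forests (see \cite{DK}). Davies and Kutner
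\cite{DK} extended this to trees, and deduced that \textsc{Fjords} is hard on
partially coloured trees. We borrow from \cite{Incidence,DK} the use of pendant
leaves to dictate the order of play, and from \cite{Incidence} the expression
of a difference of scores in terms of degrees. Those reductions, however, can
use a target score or a precoloured reserve to offset the advantage of moving
first. We have neither. Our main new gadget is a lock, which Black must pay a
fixed number of moves to open, and which is worth opening only when the formula
is true.

The results of \cite{BDT} give hardness on $H$-subgraph-free graphs unless
every component of $H$ is a path or a subdivided claw. Our two theorems leave
only finitely many connected $H$ undecided under normal play, even for empty
boards (Corollary~\ref{cor:forbidden}). The bounds on degree and diameter
cannot be imposed together, as only finitely many graphs satisfy both. We have
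not optimised the constants 50 and 10, and we do not settle mis\`ere play on
empty trees.

Both reductions start from the \PSPACE-complete problem of evaluating a
quantified Boolean formula $\varphi$ in prenex 3-CNF \cite{SM}. Throughout, $P$
denotes Black if $\varphi$ is true and White if it is false, and $P'$ denotes
the other player. Our task is always to give $P$ a winning strategy. Membership
in \PSPACE follows from a depth-first search, since every move fills a vertex.

\section{Normal and mis\`ere play with bounded degree}

We first describe the game that our board will simulate. In the \emph{claiming
game} on a hypergraph, Black starts, and a turn consists of claiming an
unclaimed vertex or passing. A player \emph{owns} a hyperedge if they have
claimed all of its vertices. Call a position \emph{settled} for $P$ if $P'$ is
to move, $P$ has never passed, $P'$ has passed at most twice, and there is a
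family of disjoint \emph{pairs} of unclaimed vertices such that:
\begin{itemize}
  \item[(S1)] every hyperedge contains a vertex of $P$ or both vertices of a
    pair;
  \item[(S2)] every hyperedge that $P$ does not own contains a vertex that is
    neither claimed by $P$ nor paired.
\end{itemize}
Suppose that, from a settled position, $P$ claims only paired vertices and $P'$
never gets both vertices of a pair. Then $P'$ never owns a hyperedge, and $P$
never owns a new one. We prove the following lemma in
Section~\ref{sec:settle}, after using it to prove Theorem~\ref{thm:degree}.

\begin{lemma}
  \label{lem:settle}
  Given $\varphi$, we can construct in polynomial time a connected hypergraph
  on which $P$ can force a position that is settled for $P$. In this position,
  $P$ owns exactly one hyperedge if $\varphi$ is true, and none if $\varphi$ is
  false. Every hyperedge has at most 11 vertices, every vertex lies in at most
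  15 hyperedges, and some vertex lies in only one.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
  Let $X$ be the vertex set of the hypergraph from Lemma~\ref{lem:settle}. We
  call its elements \emph{hubs}. For each hub $x$, make a clique $U_x$
  consisting of $x$ and five new vertices. For each hyperedge $e$, make a
  clique $U_e$ of three new vertices, and join all three to every hub in $e$.
  We call these cliques \emph{units}; they partition the vertices of the
  resulting connected graph $G$.

  If necessary, enlarge $U_x$ by one vertex, for a hub $x$ that lies in only
  one hyperedge, so that $|V(G)|-|X|-1$ is odd under normal play and even under
  mis\`ere play. Each hub has degree at most $5+3\cdot15=50$, and every other
  vertex has degree at most 13.

  Player $P$ begins by playing on the hubs according to
  Lemma~\ref{lem:settle}, treating a stone placed elsewhere as a pass. There
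  are at most two such stones, so every unit keeps an empty vertex and the
  moves of $P$ are legal. It remains to win from the settled position.

  Call a unit \emph{closed} if it is some $U_x$, or if it is $U_e$ and $P$ owns
  $e$ in the settled position. The \emph{capacity} of a unit is its number of
  empty vertices, less one if it is closed. There are $|X|+1$ closed units if
  $P$ is Black and $|X|$ if $P$ is White. Hence, on every turn of $P$, the
  total capacity is odd under normal play and even under mis\`ere play. So $P$
  wins provided that the game ends exactly when the total capacity reaches
  zero.

  To arrange this, $P$ must force $P'$ to play in every closed unit. Call a
  closed unit \emph{unmarked} while it contains no stone of $P'$. The
  \emph{reserve} of an unmarked unit is 4 if it contains an empty hub, and 2
  otherwise. All other units have reserve 0. The \emph{surplus} of a unit is
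  its capacity minus its reserve. We maintain the following whenever $P'$ is to
  move; all three hold in the settled position.
  \begin{itemize}
    \item[(I1)] Since the position was settled, the only hubs that $P$ has
      taken are paired hubs. If $P'$ has one hub of a pair, then the other
      belongs to $P$ or is the last empty vertex of its unit.
    \item[(I2)] If $U_x$ contains no stone of $P$, then $U_x\setminus\{x\}$
      contains at most two stones.
    \item[(I3)] Every surplus is non-negative, except that under mis\`ere play
      one unmarked unit may have surplus $-1$.
  \end{itemize}

  First, nobody can play in a unit of capacity zero. This is clear unless the
  unit is closed, in which case it has one empty vertex and, by (I3), a stone
  of $P'$. If the unit is $U_e$, then $P$ owns $e$, so filling the unit would
  leave the stones of $P'$ in it without a liberty. If it is $U_x$, then it
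  contains both colours by (I2). Filling it would leave the stones of the
  colour opposite to that of $x$ without a liberty.

  The same holds just after a move of $P'$. Indeed, that move is in a unit of
  positive capacity, which then has reserve 0, so (I3) is preserved. Also, a
  unit $U_x$ with no stone of $P$ now has at most four stones, and so still has
  positive capacity. In particular, (I1) shows that $P'$ never gets both hubs
  of a pair. By (S1) and (S2), no further hyperedge becomes monochromatic, even
  if $P$ takes another paired hub.

  Conversely, a unit of positive capacity has an empty non-hub vertex, and
  either player may play there. Likewise, $P$ may play on an empty paired hub
  in such a unit. To see this, note that after the move every closed unit still
  has an empty vertex, which is adjacent to all of its stones. A stone in any
  other unit $U_e$ is adjacent to an empty hub or to a hub of its own colour,
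  because $e$ is not monochromatic. Thus every group has a liberty.

  Player $P$ now replies as follows.
  \begin{enumerate}
    \item If $P'$ took a paired hub whose partner is empty and lies in a unit
      of positive capacity, then $P$ takes the partner.
    \item If $P'$ played on a non-hub vertex of a unit $U_x$ that has no stone
      of $P$, then $P$ plays on a non-hub vertex of $U_x$.
    \item Otherwise, $P$ plays on a non-hub vertex in a unit of positive
      surplus or, if there is none, in any unit of positive capacity.
  \end{enumerate}
  These rules maintain (I1) and (I2). The first two also preserve (I3): either
  they are applied in a unit of positive capacity and reserve 0, or they fill
  the hub of an unmarked unit and so raise its surplus by one.

  For the third rule, suppose that no surplus is positive. All reserves are
  even, so the total surplus has the same parity as the total capacity. Under
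  normal play, (I3) makes the total surplus 0, which is impossible since it is
  odd. Under mis\`ere play, it is even and is either 0 or $-1$, so every
  surplus is 0. Any unit of positive capacity is then unmarked, and playing in
  it creates the one surplus of $-1$ that (I3) permits.

  Hence the player to move has a legal move if and only if the total capacity
  is positive, and $P$ wins.
\end{proof}

\subsection{Forcing a settled position}
\label{sec:settle}

Our hypergraph is a long sequence of small layers, and Black walks along it,
claiming one vertex from each. Two vertices of one layer, together with Black's
most recent steps, always form a hyperedge. White must therefore follow along,
claiming the rest of each layer. If White fails to do so, then Black completes
one hyperedge and stops. If Black leaves the walk, then White blocks it.

\begin{proof}[Proof of Lemma~\ref{lem:settle}]
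  We may assume that the matrix of $\varphi$ is a non-empty disjunction of
  terms, each with at most three literals, and that each variable occurs in at
  most three terms. To achieve this, put $\neg\varphi$ into prenex 3-CNF.
  Replace each occurrence of a variable by a new innermost existential copy,
  tie each variable to its copies by a cycle of implications, and negate again.

  We make a sequence of \emph{blocks}. For each variable, in the order of
  quantification, there is a variable block followed by a plain block. After
  these comes one block for each term. A block is a sequence of disjoint sets
  of new vertices, called \emph{layers}. Every block begins with four layers of
  the form $\{a,\bar a\}$, and we call the four vertices $a$ its
  \emph{anchors}. Variable blocks have two more layers:
  \begin{itemize}
    \item for an existential variable, $\{p,q\}$ and then $\{p',q'\}$;
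    \item for a universal variable, $\{g\}$ and then $\{p,q,r\}$.
  \end{itemize}
  In both cases, $p$ represents the variable and $q$ represents its negation.

  A \emph{route} selects one vertex from each layer. It selects every anchor,
  either $p,p'$ or $q,q'$ in an existential block, and either $g,p$ or $g,q$ in
  a universal block. A \emph{guard} of a layer $L$ consists of the vertices
  that some route selects in the preceding block (if there is one) and in the
  layers before $L$ in its own block. The hyperedges are of two kinds:
  \begin{itemize}
    \item for each layer, any two of its vertices together with any one of its
      guards;
    \item for each term, the four anchors of its block, the vertices that
      represent its literals, and a new vertex $s$ used nowhere else.
  \end{itemize}

  The hypergraph is connected, and its hyperedges have size at most 11. A
  variable block contributes 7 hyperedges, a plain block 8, and a term block 5.
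  Two consecutive blocks therefore contribute at most 15. A vertex lies only in
  hyperedges of its own block and the next, except that a vertex representing a
  literal lies in up to three term hyperedges. Such a vertex misses the first
  four hyperedges of its own block, so all degrees are at most 15.

  \emph{Regular play} goes through the layers in order. In a layer of size two,
  Black claims a vertex that continues their route, and White claims the other.
  In a universal block, Black claims $g$, White claims one of $p,q,r$, Black
  claims an unclaimed one of $p,q$, and White claims the last of the three.
  Thus Black has exactly one vertex in each finished layer. We regard the
  literals claimed by Black as true. Any other move, including a pass, is
  \emph{irregular}. At the first irregular move, the \emph{current layer} is
  the one in which that move should have been made, and a block is
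  \emph{unreached} if it begins after the current layer.

  Suppose that $\varphi$ is true. Black plays regularly, choosing the
  existential variables by a winning strategy for the formula. If White also
  plays regularly to the end, then Black claims the vertex $s$ of a true term.
  If White first plays irregularly in reply to $g$, then Black claims $p$,
  followed by whichever of $q,r$ is available. After any other first irregular
  move, Black claims the vertex that White should have claimed.

  In each case Black now owns exactly one hyperedge, and White has made at most
  two moves outside regular play. Every unreached block therefore has two
  unclaimed anchors, which we pair. (If there was no irregular move, then we
  need no pairs.) Each hyperedge contains the very first anchor, which is
  Black, or all four anchors of some block. That block is unreached or has a
  Black first anchor, so (S1) holds. For (S2), consider a hyperedge that Black
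  does not own. If it comes from a term, then use its vertex $s$. If it comes
  from a layer after the current one, then use a non-anchor vertex that it has
  in that layer. Otherwise it has no paired vertex, and any of its vertices
  that is not Black will do.

  Now suppose that $\varphi$ is false. White plays regularly, answering each
  $g$ by claiming the literal that a winning strategy for the formula makes
  false. If Black plays regularly to the end, then we need no pairs: every
  hyperedge contains vertices of both players, since every term has a false
  literal. Otherwise, White answers the first irregular move as follows.
  \begin{itemize}
    \item[(a)] If Black had only one regular move, then White claims that
      vertex.
    \item[(b)] Otherwise, the current layer is the layer $\{p,q\}$ of an
      existential block. By symmetry, assume that Black did not claim $q'$.
      White claims $p$, and we pair $q$ with $q'$.
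  \end{itemize}
  In both cases we also pair two unclaimed anchors in each unreached block.

  We check (S1). White has all but at most one vertex of every layer up to and
  including the current one, which deals with the hyperedges of those layers. A
  hyperedge of a later layer either contains all the anchors of an unreached
  block, or has a guard that runs from the start of the current block through
  the current layer. In case (a), such a guard contains a White vertex. This is
  clear if White has just claimed an anchor or $g$. In a layer $\{p,q,r\}$,
  White now has both $p$ and $q$. In a layer $\{p',q'\}$, White now has either
  $q$ and $p'$, or $p$ and $q'$. In case (b), the hyperedge contains $p$ or
  both $q$ and $q'$. Finally, consider a term. If all variable blocks were
  finished in regular play, then White has one of its literals; otherwise its
  block is unreached.

  For (S2), we find in every hyperedge a vertex that is neither White nor
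  paired; this also shows that White owns no hyperedge. For a term, use $s$.
  For a layer $\{a,\bar a\}$, use $a$ if it precedes the current layer, and
  $\bar a$ otherwise. For one of the last two layers of a variable block, use
  the first anchor of that block if it is Black. If it is not, then no vertex
  of those two layers is White or paired.
\end{proof}

\section{Hardness on trees}

A player who takes a vertex with many pendant leaves can later fill those
leaves without competition. We use this to make the players claim vertices in a
prescribed order. The winner is then decided at vertices without leaves, which
become private to a player who takes all of their neighbours.

A \emph{levelled tree} is a tree whose vertices are divided into \emph{hubs}
and \emph{centres}, with the hubs further divided into \emph{levels}
$L_1,\dots,L_J$ of even size. We require that no two centres are adjacent, that
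every hub has odd degree, and that the number of centres of each degree is
even.

Suppose that each hub is coloured Black or White. A centre is \emph{Black} or
\emph{White} if all of its neighbours have that colour, and \emph{mixed}
otherwise. Let $k_\delta$ be the number of Black centres of degree $\delta$
minus the number of White centres of degree $\delta$. The colouring is
\emph{good for Black} if, for some $\delta_0$,
\[
  \delta_0\lceil k_{\delta_0}/2\rceil
  +\sum_{\delta\ne\delta_0}\delta\lfloor k_\delta/2\rfloor>0,
\]
and it is \emph{good for White} if
$\sum_\delta\delta\lceil k_\delta/2\rceil\le0$. As before, we state the lemma
that encodes the formula and postpone its proof.

\begin{lemma}
  \label{lem:levels}
  Given $\varphi$, we can construct in polynomial time a levelled tree, with
  every hub within distance 4 of one fixed hub, such that the following hold.
  \begin{itemize}
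    \item[(i)] If $\varphi$ is true, then Black can force a colouring that is
      good for Black when the players alternately claim hubs, Black first,
      always from the first unfinished level.
    \item[(ii)] If $\varphi$ is false, then there is a rule that partitions
      each level into pairs, depending only on the colours in earlier levels,
      such that every colouring that gives each of its pairs both colours is
      good for White.
  \end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
  Let $t$ be the number of vertices of the levelled tree from
  Lemma~\ref{lem:levels}, and put $M=4t$. To each hub of degree $\delta$ in
  $L_j$, attach
  \[
    (J+2-j)M-(\delta-1)/2
  \]
  new vertices. From now on, \emph{leaves} will mean these new vertices; each
  hub has at least $M$ of them. The resulting tree $G$ has radius at most 5,
  and so diameter at most 10.

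  A hub together with its leaves is a \emph{star}. The \emph{weight} $\wt(S)$
  of a set of vertices is the sum of their degrees in $G$. Every star in level
  $j$ has weight $2(J+2-j)M+1$. The centres have total weight less than $t$,
  because no two of them are adjacent.

  We begin by counting moves. Suppose that $P$ has stones on some hubs, on some
  centres adjacent to those hubs, and nowhere else. Let $R$ consist of these
  vertices and the leaves of these hubs, and let $R'=V(G)\setminus R$. Write
  $e(S)$ for the number of edges inside $S$. Since $G$ is a tree, $e(S)$ is
  $|S|$ minus the number of components of $G[S]$.

  A stone of $P'$ on a leaf in $R$ would have no liberty. So, whatever $P'$
  does, $P$ can fill all but one leaf in each component of $G[R]$, making
  $e(R)$ moves in the whole game. Each component of $G[R']$ is surrounded by
  stones of $P$ and must keep an empty vertex, so $P'$ makes at most $e(R')$
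  moves. The \emph{lead} of $P$ is
  \begin{equation}
    \label{eq:lead}
    e(R)-e(R')=\tfrac12\bigl(\wt(R)-\wt(R')\bigr).
  \end{equation}
  Black wins with a positive lead, and White wins with a non-negative one.

  \medskip\noindent\emph{Dividing the stars.}
  Player $P$ keeps a record in which stars are assigned to the players; a star
  is \emph{free} until it is assigned. On each turn, $P$ plays on the hub of a
  heaviest free star and is assigned that star. If $P'$ plays anywhere in a
  free star, then it is assigned to $P'$. If $P'$ plays on a centre adjacent to
  a free star, then one such star is assigned to $P'$. Any other move is
  recorded as a pass. This phase ends at the first turn of $P$ on which no star
  is free.

  The moves of $P$ are legal. Free stars are empty, and $P'$ makes at most
  $t+1<M$ moves in this phase, so every group containing a hub has an empty
  leaf. The only other group that a move on a free hub could capture is a lone
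  stone of $P'$ on an adjacent centre. When that stone was played, a different
  adjacent star was assigned to $P'$. Its hub cannot hold a stone of $P$, so it
  is empty and provides a liberty.

  Let $u_1\ge u_2\ge\cdots$ be the weights of the free stars, followed by
  zeros, and put $A=\sum_{i\ge1}(u_{2i-1}-u_{2i})$. Let $\Phi$ be the weight
  assigned to $P$ minus the weight assigned to $P'$, plus $A$ if $P$ is to move
  and minus $A$ otherwise. Initially $\Phi=0$, because the levels have even
  size. A move of $P$ does not change $\Phi$. When $P'$ is assigned the star of
  weight $u_j$, with a pass counted as taking the first zero, $\Phi$ increases
  by
  \[
    2\sum_{1\le i\le j/2}(u_{2i-1}-u_{2i})\ge0.
  \]
  Call the move a \emph{blunder} if some level heavier than $u_j$ had an odd
  number of free stars. The last free star of the first such level has an odd
  index smaller than $j$, so a blunder increases $\Phi$ by at least $4M$. At
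  the end of the phase, $A=0$. Thus, if there has been a blunder, then
  \eqref{eq:lead} gives $P$ a lead of more than $(4M-t)/2$, and $P$ wins.

  We may now assume that there is no blunder. We show that $P$ can choose among
  the heaviest stars so that the recorded colouring is good for $P$, with each
  level divided equally. If $P$ is Black, then each Black move leaves an odd
  number of free stars in the first unfinished level. White must be assigned a
  star of that level, and so Black can follow Lemma~\ref{lem:levels}(i).

  If $P$ is White, then White pairs each level according to
  Lemma~\ref{lem:levels}(ii) as soon as all earlier levels have been assigned.
  While Black takes stars in the first unfinished level, White takes their
  partners. Suppose that Black instead takes a star in a later level $L_j$, or
  passes. White then moves first in what remains of each level before $L_j$ (or
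  of every level, after a pass). Black must always reply in the same level to
  avoid a blunder.

  In these levels, White takes the partner of a Black star whenever one is
  free, and otherwise starts an untouched pair. After each White move there is
  exactly one half-assigned pair in the level, and its assigned star is White.
  Hence every pair is split. Once these levels are finished, White takes the
  partner of the Black star in $L_j$ and continues as before; after a pass, the
  phase simply ends. So the recorded colouring is good for White.

  \medskip\noindent\emph{Empty hubs.}
  Suppose that, at the end of the phase, some star assigned to $P'$ has an
  empty hub $h$. At least $M-t-1\ge2t$ of its leaves are empty. Player $P$
  plays on these for as long as possible, gaining at least $t$ moves, and then
  fills leaves in $R$. After the first of these moves, $P'$ can never play on
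  $h$. So every component of $G[R']$ still keeps an empty vertex, and $P'$
  still makes at most $e(R')$ moves. Since $\Phi\ge0$, we have $e(R)+t>e(R')$,
  and $P$ wins.

  \medskip\noindent\emph{Dividing the centres.}
  Otherwise, every hub carries a stone of its recorded colour. Each player has
  half of the hubs, and $P$ has played nowhere else. If $P$ is Black, then
  there are no other stones. If $P$ is White, then Black has exactly one other
  stone, which we treat as having just been played. In either case, we may
  start from the position in which precisely the hubs are occupied and Black is
  to move.

  A Black or White centre can be played only by that player. Whenever $P'$
  takes a mixed centre, $P$ takes a mixed centre of the same degree if one
  remains. On other turns, $P$ takes any mixed centre, and once these are gone,
  $P$ takes the centres of their own colour. These moves are legal, because
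  every group contains a hub and $P'$ has still made at most $t+1$ moves. In
  this way, $P$ gets at least half of the mixed centres of each degree, rounded
  down. If $P$ is Black, then starting with degree $\delta_0$ gives at least
  half rounded up for that degree.

  Suppose that there are $2m$ centres of degree $\delta$, of which $b$ are
  Black and $w$ are White. If $P$ is Black, then $P$ gets at least
  \[
    b+\lfloor(2m-b-w)/2\rfloor=m+\lfloor k_\delta/2\rfloor
  \]
  of them, with a ceiling in place of the floor when $\delta=\delta_0$. If $P$
  is White, then $P$ similarly gets at least $m-\lceil k_\delta/2\rceil$. The
  stars cancel in \eqref{eq:lead}, and getting $m+i$ of these centres
  contributes $\delta i$ to the lead. As the colouring is good for $P$, the
  lead is positive if $P$ is Black and non-negative if $P$ is White. Thus $P$
  wins.
\end{proof}

A graph is \emph{$H$-subgraph-free} if it has no subgraph isomorphic to $H$.

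\begin{corollary}
  \label{cor:forbidden}
  Let $H$ be a fixed graph that contains a cycle, a path on 12 vertices, or a
  vertex of degree at least 51. Then \GNoGo is \PSPACE-complete under normal
  play on empty connected $H$-subgraph-free graphs. In particular, this holds
  for all but finitely many connected graphs $H$.
\end{corollary}

\begin{proof}
  In the first two cases, the trees of Theorem~\ref{thm:trees} are
  $H$-subgraph-free. In the third, so are the graphs of
  Theorem~\ref{thm:degree}. Any other connected graph has maximum degree at
  most 50 and diameter at most 10, and there are finitely many of these.
\end{proof}

\subsection{Levelled trees from formulas}

Since Black chooses first in every level, it is easy for Black to surround many
centres. We cancel this advantage by building two copies of the part that
encodes the formula, one attached to a hub $y_2$ and the other to a hub $y_2'$.
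Unless Black takes both of these hubs, White can mirror Black and surround just
as many centres. The lock allows Black to take both, but only by giving White
two centres of large degree. We choose this degree so that the trade is
profitable exactly when $\varphi$ is true.

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
  Let $\varphi$ have $n$ variables, of which $n_\forall$ are universal, and $m$
  clauses, each with exactly three occurrences of literals. We make an
  \emph{item} for each of the $2n$ literals, an item $r_x$ for each universal
  variable $x$, and an item for each occurrence. Put
  \[
    N=2n+n_\forall+3m,\qquad K=n+n_\forall+m,
  \]
  so that there are $N$ items. By adding an unused variable and repeating
  clauses, we may assume that $n$ and $K$ are odd and that $K\ge5$. Then
  $N=K+n+2m$ is even.

  We list some sets of items, called \emph{contests}, in the following order.
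  \begin{enumerate}
    \item The set $\{u\}$ for each item $u$, listed at least once. We repeat
      these sets so that every item lies in the same total number of contests,
      say $d-1$.
    \item For each variable $x$, in the order of quantification, the set
      $\{r_x,x,\neg x\}$ if $x$ is universal, and then, in either case,
      $\{x,\neg x\}$.
    \item Every two occurrences in the same clause, and every occurrence of a
      literal $\lambda$ together with the item $\neg\lambda$.
  \end{enumerate}
  For each item $u$, make a centre $c_u$ adjacent to $y_2$ and a centre $c_u'$
  adjacent to $y_2'$. For each contest $C$, make a level of $2|C|$ new hubs,
  one attached to $c_u$ and one to $c_u'$ for each $u\in C$. We call these two
  hubs a \emph{mirror pair}. All $2N$ of these centres have degree $d$.

  For the lock, put $f=d(K-1)/2$, so that $f\ge2d\ge4$. For $i=1,2$, we have a
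  level $A_i=\{y_i,y_i',a_i,a_i'\}$ and two centres $E_i$ and $F_i$. The
  neighbours of these centres are as follows, where \emph{pads} are new hubs of
  degree 1.
  \[
    \begin{array}{c|l|c|c}
      \text{centre}&\text{neighbours in }A_1\cup A_2&\text{pads}&\text{degree}\\
      \hline
      E_1&y_1,\ a_1&f-1&f+1\\
      E_2&y_1,\ y_1',\ y_2,\ a_2&f-3&f+1\\
      F_1&a_1,\ a_1'&f-2&f\\
      F_2&a_2,\ a_2'&f-2&f
    \end{array}
  \]
  Match the pads of $F_1$ with $f-2$ pads of $E_1$. Match the pads of $F_2$
  with the pads of $E_2$ and the remaining pad of $E_1$. Each matched pair is a
  level. Finally, add a level $\{b_1,b_2\}$ and the edges $a_1b_1$, $a_2b_2$,
  and $y_1y_2'$. The pad levels come first, then $\{b_1,b_2\}$, then $A_1$ and
  $A_2$, and then the contests.

  This graph is a tree, as we see by rooting it at $y_1$. The children of $y_1$
  are $E_1$, $E_2$, and $y_2'$. Below $E_1$ is $a_1$, with children $F_1$ and
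  $b_1$. Below $E_2$ are $a_2$, with children $F_2$ and $b_2$, and $y_2$, with
  children $c_u$. The children of $y_2'$ are the centres $c_u'$. All other
  vertices are hubs of degree 1 attached to centres. Thus every hub is within
  distance 4 of $y_1$. The hubs $y_1,a_1,a_2$ have degree 3, and $y_2,y_2'$
  have odd degree $N+1$, so we have a levelled tree.

  \medskip\noindent\emph{Suppose that $\varphi$ is true.}
  Black moves first in every level, and takes all the pads of $E_1$ and $E_2$.
  In $A_i$, Black takes $y_i$, followed by $a_i$ if it is available and by
  $y_i'$ otherwise.

  First suppose that Black gets some $a_i$. For the least such $i$, the centre
  $E_i$ is Black and $F_i$ is not White. Neither $E_1$ nor $E_2$ is White, as
  both are adjacent to $y_1$. So $k_{f+1}\ge1$ and $k_f\ge-1$. In the contests,
  Black splits every mirror pair, by taking the partner of a White hub when it
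  is available and starting a new pair otherwise. Since $y_2$ is Black, no
  $c_u$ is White, and $c_u$ is Black whenever $c_u'$ is White. So $k_d\ge0$.
  With $\delta_0=f+1$, the required sum is at least $(f+1)-f>0$.

  Otherwise, Black has $y_1,y_1',y_2,y_2'$ and White has $a_1,a_1',a_2,a_2'$.
  Then $k_{f+1}=0$ and $k_f=-2$. Say that Black \emph{protects} $u$ in a
  contest by taking the hub attached to $c_u$. Black protects every item in its
  singleton contests. In $\{r_x,x,\neg x\}$, Black protects $r_x$ and then one
  of the two literals, which we declare true; White cannot block both with one
  move. For an existential variable, Black chooses the true literal by a
  winning strategy for $\varphi$. In $\{x,\neg x\}$, Black protects the true
  literal.

  The resulting assignment satisfies every clause, so Black can select a true
  occurrence in each. The items $r_x$, the true literals, and the selected
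  occurrences are $K$ items in all. No remaining contest contains two of them,
  so Black can protect them throughout. No centre of degree $d$ is White, and
  hence $k_d\ge K$. With $\delta_0=d$, the required sum is at least
  $d(K+1)/2-f=d>0$. This proves (i).

  \medskip\noindent\emph{Suppose that $\varphi$ is false.}
  A level of size two has only one pairing. If all the neighbours of $E_i$ in
  levels before $A_i$ are Black, then pair $y_i$ with $a_i$ and $y_i'$ with
  $a_i'$. Otherwise, pair $y_i$ with $y_i'$ and $a_i$ with $a_i'$. Either way,
  $E_i$ is not Black. Nor is $F_i$: in the first case one of its pads is
  matched with a Black pad of $E_i$, and in the second case one of $a_i,a_i'$
  is White. Thus $k_{f+1}\le0$ and $k_f\le0$.

  If $y_2$ and $y_2'$ are not both Black, then use the mirror pairs in every
  contest. Whenever one of $c_u,c_u'$ is Black, the other is then White. So
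  $k_d\le0$, and the colouring is good for White.

  Now suppose that $y_2$ and $y_2'$ are both Black. They were not paired
  together, so $y_1$, $y_1'$, and the pads of $E_2$ are Black. For the same
  reason, the pads of $E_1$ are Black. Hence both $F_1$ and $F_2$ are White,
  and $k_f=-2$. It suffices to ensure that $k_d\le K-1$, since then
  \[
    \sum_\delta\delta\lceil k_\delta/2\rceil\le d(K-1)/2-f=0.
  \]

  Call an item \emph{alive} while one of its two centres has no White
  neighbour. After the singleton contests, each living item has exactly one
  such centre. To \emph{oppose} two items in a contest, we pair the hubs of
  that level attached to these two centres, provided that both items are alive.
  At most one of the two items is alive afterwards. Hubs that are not paired in
  this way are paired arbitrarily.

  In every contest of size two, we oppose the two items. At a contest
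  $\{r_x,x,\neg x\}$, suppose that exactly one literal of each earlier variable
  is alive. We apply a fixed winning strategy of the universal player to this
  partial assignment, and oppose $r_x$ to the literal that the strategy makes
  false.

  At most one literal of each variable and one occurrence in each clause
  survive to the end. If at least $K$ items survived, they would therefore
  consist of every $r_x$, one literal of each variable, and one occurrence in
  each clause. The surviving literals would form an assignment that follows the
  universal player's winning strategy. But each surviving occurrence would be
  true under this assignment, because it was opposed to its negation. The
  assignment would thus satisfy every clause, a contradiction. So at most $K-1$
  centres of degree $d$ are Black, which proves (ii).
\end{proof}

\end{document}
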